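# Graded Progressive Optimal Path Sampling: The Optimal Number of Iterations for Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback controller can be learned by regression on open-loop optimal paths, but errors in these paths are amplified over long horizons. Progressive Optimal Path Sampling (POPS) limits the amplification by restarting the solver at intermediate times. Zhang, Long, Hu, E and Han proved that, for a scalar regulator with known feedback gain, $T$ iterations give an excess cost bounded independently of the horizon $T$. We show that $\log_2\log_2T+O(1)$ iterations are necessary and sufficient in their setting, and that the same solver budget can reduce their variance term by a factor of order $T$. We then treat every time-invariant linear quadratic regulator, with known or learned gain. The required number of iterations is one, of order $\log\log T$, or of order $T$, according to the poles of the system. In the middle case we find the minimax excess cost, up to constants, for every number of iterations, within a class of methods that includes POPS and DAgger.

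**Keywords:** closed-loop optimal control, distribution mismatch, adaptive sampling, minimax lower bound.

## 1 Introduction

An open-loop optimal control serves one initial state and can often be computed in high dimension. A closed-loop control serves all initial states and is much harder to compute. Supervised learning connects the two by fitting a feedback law to many open-loop solutions [2]. Its weakness is *distribution mismatch*: the fitted controller visits states that differ from those it was trained on.

Zhang, Long, Hu, E and Han [1] introduced POPS to address this. At each point of a temporal grid, POPS restarts the solver from the states reached by the current controller. Their Theorem 1 concerns the system $\dot x=u$ with a known feedback gain, and a solver whose error on each path is a constant $\epsilon Z$ with $Z\sim\mathcal N(m,\sigma^2)$. With $T$ iterations and $NT$ solver calls, it bounds the expected excess cost by

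$$3\,(m^2+\sigma^2/N)\,\epsilon^2. \tag{1}$$

For vanilla sampling and one iteration of DAgger, the coefficient of $m^2$ is instead at least of order $T^2$. The case of a learned gain is studied in [1] only numerically, and the choice of grid is left for future work. That choice matters because every grid point costs a sequential round of solving and training.

Our contributions are the following.

- In the exact setting of [1], $K=\lceil\log_2\log_2T\rceil+4$ iterations and at most $NT$ calls improve (1) to
$$\Big(2.7\,m^2+\frac{18\,\sigma^2}{N(T-K)}\Big)\epsilon^2\qquad(T>K).$$
The number of iterations is optimal up to an additive constant, and the bound up to a constant factor (Theorem 4).
- For every time-invariant linear quadratic regulator (LQR) and every grid, we bound the excess cost under time-varying solver errors, including when the gain is learned. We also prove a lower bound for all methods that use their data causally (Theorem 1).
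- We classify these regulators by the number of iterations they need (Theorem 2), and extend the known-gain upper bounds to a class of non-quadratic costs (Proposition 3).

## 2 Preliminary

### 2.1 Open-loop and Closed-loop Linear Quadratic Control

Let $T\ge2$, $x\in\mathbb R^d$ and $u\in\mathbb R^p$. We consider $\dot x=Ax+Bu$, $x(t_0)=x_0$, with cost

$$J(u;t_0,x_0)=\frac1T\int_{t_0}^T\big(|u-\bar u|^2+|D(x-\bar x)|^2\big)\,dt+|C(x(T)-\bar x(T))|^2 .$$

The matrices $A,B,C,D$ are arbitrary. The *reference* $(\bar x,\bar u)$ is a trajectory of the system with bounded control. A positive definite control weight can be absorbed into $B$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(A,B,C,D)$.

Let $P$ solve the Riccati equation

$$-\dot P=A^\top P+PA+T^{-1}D^\top D-TPBB^\top P,\qquad P(T)=C^\top C .$$

The optimal feedback is $u^*(t,x)=L(t)x+b^*(t)$, where $L=-TB^\top P$ and $b^*=\bar u-L\bar x$. Differentiating $(x-\bar x)^\top P(x-\bar x)$ along a trajectory gives the classical identity

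$$J(u;t_0,x_0)-\min_vJ(v;t_0,x_0)=\frac1T\int_{t_0}^T|u(t)-u^*(t,x(t))|^2\,dt. \tag{2}$$

We call $u(t)-u^*(t,x(t))$ the *residual* of the trajectory. For a learned controller, $\Delta(x)$ denotes its excess cost (2) from state $x$ at time $0$.

### 2.2 Supervised Learning from an Inexact Solver

A solver call at $(t_0,x_0)$ returns the optimal open-loop control plus $\epsilon(\mu+\zeta)$, together with the state path that this perturbed control generates. The bias $\mu$ is deterministic, with $|\mu(t)|\le m$. The fluctuation $\zeta$ is a centered measurable process with $\mathbb E|\zeta(t)|^2\le\sigma^2$, and each call uses an independent copy. An *instance* consists of the reference, $\mu$, and the law of $\zeta$.

Following [1], we fit one of two models by least squares, separately at each time:

$$\text{Model 1: }\ u(t,x)=L(t)x+b(t),\qquad\qquad\text{Model 2: }\ u(t,x)=a(t)x+b(t).$$

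Model 1 learns only $b$. Model 2 also learns the matrix $a$.

The *scalar example* of [1] has $d=p=1$, $A=D=0$, $B=C=1$, zero reference, and $\mu+\zeta\equiv Z\sim\mathcal N(m,\sigma^2)$.

## 3 Proposed Method: Graded Progressive Optimal Path Sampling

Fix a grid $0=t_0<\dots<t_K=T$, with windows $I_i=[t_i,t_{i+1})$, and positive integers $N,r_0,\dots,r_{K-1}$.

**Algorithm 1.** Draw independent initial states $z_1,\dots,z_N\sim\mathcal N(0,I_d)$. For $i=0,\dots,K-1$:

1. *Exploration.* Run the controller already fitted on $[0,t_i)$ from each $z_j$, obtaining the rollout $x_j$ up to time $t_i$.
2. *Labeling.* Call the solver $r_i$ times at each $(t_i,x_j(t_i))$. Average the answers to obtain a path $(\hat x_{ij},\hat u_{ij})$.
3. *Training.* Fit the model on $I_i$ to these $N$ paths.

The algorithm makes $N\sum_ir_i$ calls. With $r_i\equiv1$ it returns the POPS controller of [1], and if also $K=1$ it is vanilla sampling.

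For Model 2 we assume that the fit is well defined: almost surely, the points $\hat x_{ij}(t)$, $j\le N$, affinely span $\mathbb R^d$ for every $t\in[t_i,t_{i+1}]$. Appendix A.3 verifies this *rank condition* for the errors of [1]. It also shows that a small regularization removes the condition at arbitrarily small cost.

*Graded POPS* is the following choice of parameters. Given an integer $n\ge1$, specified in Theorem 2, put

$$\rho=1-\frac1{2n},\qquad\alpha_K=\frac{\rho^{K-1}}{1-\rho^K},\qquad\Lambda=4^{2n-1}T^{\alpha_K}.$$

Define, backward in $i$,

$$s_K=0,\qquad s_{K-1}=\Lambda^{1-\rho},\qquad s_i=\max\big\{s_{i+1},\,(4^{-i}\Lambda T)^{1-\rho}s_{i+1}^{\rho}\big\}. \tag{3}$$

Set $t_i=\max(T-s_i,0)$ and skip empty windows. For a budget of $M\ge4NK$ calls, let $R=\lfloor M/(4N)\rfloor$. Take $r_i=\lceil2^{-i}R\rceil$ for $i\le K-2$, and $r_{K-1}=R$.

The grid is concentrated near the terminal time. An early error is cheap to correct because much time remains, so early windows can be long.

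## 4 Related Work

**Adaptive sampling for optimal control.** The closest result is Theorem 1 of [1], and we know of no later strengthening of it. The algorithm, the two models and the idea of an inexact solver come from that paper. Our changes to the algorithm are the graded grid and the repeated calls. Hu et al. [3] choose restart times from observed deviations and evaluate this rule experimentally.

**Imitation learning.** POPS is related to forward training [4] and DAgger [5]. Simchowitz et al. [6] prove exponential compounding of errors in continuous control. T. Zhang et al. [7] show how action chunking and noise injection can avoid it. Sriraman et al. [8] study on-policy learning from noisy experts. In our setting each query returns a whole path that receives no feedback after it starts, and the resource of interest is the number of starting times.

**Techniques.** Doubly exponential schedules and $\log\log T$ round counts are known from batched bandits [9, 10, 11] and from infrequent re-solving in revenue management [12]. Recursion (3) and its converse adapt that idea. The moment identity for Model 2 is an affine, finite-sample version of the preservation of marginals under regression [13], which rectified flow [14] also combines with a decrease in cost. The factor $\pi/2$ below comes from Gaussian rounding [15], and the lower bound uses a product prior in the manner of Assouad [16].

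## 5 Theoretical Analysis on General LQR Problems

Let $J_i^0(v)$ be the cost of a control $v$ started from $(t_i,0)$ with zero reference. Define

$$q_i(\xi)=\min\{J_i^0(v):v=\xi\text{ on }I_i\},\qquad\gamma_i=\sup_{\|\xi\|_\infty\le1}q_i(\xi),\qquad\Gamma=\sum_{i<K}\gamma_i .$$

Thus $\gamma_i$ is the largest cost of a unit error that is committed during $I_i$ and optimally corrected afterward. Since $\gamma_i\ge|I_i|/T$, we always have $\Gamma\ge1$.

**Comparison class.** A method is *causal* on a given grid if it calls the solver only at grid times and, for each $i$:

- the number and starting states of its calls at $t_i$ depend only on a random seed and the labels at times before $t_i$;
- its controller on $I_i$ depends only on the seed and the labels at times before $t_{i+1}$.

The method may know $A,B,C,D$ and use any class of controllers with well-defined trajectories. It does not know the instance. Vanilla sampling, forward training, POPS, and DAgger with any fixed number of iterations are all causal when they fit each time, or each window, separately.

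**Theorem 1.** *Fix any LQR problem, grid and initial state $x$.*

1. ***Distribution difference.*** *Let $t\in I_i$. Under Model 1, $\hat x_{ij}(t)$ and $x_j(t)$ have the same mean. The matrix $\operatorname{Cov}\hat x_{ij}(t)-\operatorname{Cov}x_j(t)$ is positive semidefinite, with trace at most*
$$\frac{\epsilon^2\sigma^2}{r_i}\Big(\int_0^{t-t_i}\|e^{As}B\|\,ds\Big)^2.$$
*Under Model 2, the families $(\hat x_{ij}(t))_{j\le N}$ and $(x_j(t))_{j\le N}$ have identical empirical means and covariances.*

2. ***Performance difference.*** *Algorithm 1 satisfies*
$$\mathbb E\Delta(x)\le\epsilon^2\sum_i\gamma_i\Big(m^2+\frac\pi2\,\frac{\sigma^2}{Nr_i}\Big)\qquad\text{under Model 1},$$
$$\mathbb E\Delta(x)\le\kappa(x)\,\epsilon^2\sum_i\gamma_i\Big(m^2+\frac\pi2\,\frac{\sigma^2}{r_i}\Big)\qquad\text{under Model 2},$$
*where, for Model 2, $N\ge d+3$ and $\kappa(x)=1+\frac{N|x|^2+d}{N-d-2}$.*

3. ***Lower bound.*** *Every causal method with at most $M$ calls satisfies*
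$$\sup_{\rm instances}\mathbb E\Delta(x)\ge\epsilon^2\,\Gamma\,\Big(m^2+\frac{\sigma^2}M\Big).$$

In particular, when $\sigma=0$, POPS under Model 1 is exactly minimax among causal methods on every grid.

It remains to choose the grid. Let $\Gamma_K(T)$ be the infimum of $\Gamma$ over grids with at most $K$ windows, and put

$$g(s)=Ce^{As}B,\qquad g_D(s)=De^{As}B .$$

**Theorem 2.** *For every LQR problem, the uniform grid with $\lceil T\rceil$ windows has $\Gamma\lesssim1$. Moreover, the following estimates hold uniformly in $K\ge1$ and $T\ge2$.*

*(a) If $g(s)\to0$ and $g_D(s)\to0$ as $s\to\infty$, then $\Gamma_K(T)\asymp1$.*

*(b) Suppose that $g_D(s)\to0$, that $C(\lambda I-A)^{-1}B$ has no pole with $\operatorname{Re}\lambda>0$, and that the highest order of its poles on the imaginary axis is $n\ge1$. Then*
$$\Gamma_K(T)\asymp T^{\alpha_K}.$$
*For $M\ge4NK$, graded POPS uses at most $M$ calls and, under Model 1, achieves*
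$$\mathbb E\Delta(x)\lesssim\epsilon^2\,T^{\alpha_K}\big(m^2+\sigma^2/M\big). \tag{4}$$
*Under Model 2 with $N=2d+p+4$, the same bound holds with an extra factor $1+|x|^2$.*

*(c) In all remaining cases, $\Gamma_K(T)\gtrsim(T/K)^2$.*

By Theorem 1(3), (4) is the minimax rate among causal methods with $K$ windows and $M$ calls. Since $\rho^{K-1}\le\alpha_K\le2n\rho^{K-1}$, the number of iterations necessary and sufficient to keep $\Gamma$ bounded is

$$\text{(a) }\ 1,\qquad\quad\text{(b) }\ \frac{\log\log T}{\log\frac{2n}{2n-1}}+O(1),\qquad\quad\text{(c) }\ \Theta(T).$$

For Model 1, an upper bound on the curvature of the state costs is enough.

**Proposition 3.** *Take zero reference, and replace $|Dx|^2$ and $|Cx|^2$ in the cost by $C^1$ functions $\Psi$ and $\Phi$ such that $\Psi-|Dx|^2$ and $\Phi-|Cx|^2$ are concave. Assume that the Hamilton–Jacobi–Bellman equation has a $C^1$ solution $V$, with $\nabla_xV$ Lipschitz in $x$ uniformly in $t$. Let $u^*=-\frac T2B^\top\nabla_xV$. Then Algorithm 1 with the model $u^*(t,x)+b(t)$ satisfies*
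$$\mathbb E\Delta(x)\le\epsilon^2\sum_i\gamma_i\Big(m^2+\frac\pi2\,\frac{\sigma^2}{r_i}\Big),$$
*where the $\gamma_i$ are those of the quadratic problem. In case (b), graded POPS with $N=1$ therefore satisfies (4).*

The proofs are in Appendix A.

## 6 The Scalar Example and the Linearized Quadrotor

The scalar example falls under case (b) with $n=1$. Here the constants can be made explicit, and the lower bounds hold for the single instance studied in [1].

**Theorem 4.** *Consider the scalar example.*

1. ***Upper bound.*** *Let $K=\lceil\log_2\log_2T\rceil+4$ and*
$$t_i=T\big(1-2^{-i-(2^i-1)/8}\big),\qquad0\le i<K.$$
*Under Model 1, the choice $r_i\equiv1$ uses $NK$ calls and gives $\mathbb E\Delta(x)\le2.7\,(m^2+\sigma^2/N)\epsilon^2$. If $T>K$, the choice $r_i=\lceil2^{-i/2}(T-K)/(2+\sqrt2)\rceil$ uses at most $NT$ calls and gives*
$$\mathbb E\Delta(x)\le\Big(2.7\,m^2+\frac{18\,\sigma^2}{N(T-K)}\Big)\epsilon^2 .$$

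2. ***Lower bound.*** *Fit Model 1 by least squares to $M$ paths, using any deterministic nonnegative weights that sum to one at each time. Suppose the starting times are deterministic and take at most $K$ values. Then, however the starting states are chosen,*
$$\mathbb E\Delta(x)\gtrsim T^{2/(2^K-1)}\,(m^2+\sigma^2/M)\,\epsilon^2 .$$

3. ***Learned gain.*** *Under Model 2, let $\sigma>0$, $N\ge4$ and $r_i\equiv1$, and draw $x\sim\mathcal N(0,1)$ independently. If the last window has length $h$, then*
$$\mathbb E\Delta(x)\ge\epsilon^2\sigma^2h^2-(T^2+1)^{-1}.$$
*For integer $T$, the unit grid gives $\mathbb E\Delta(x)\le18\,(m^2+\sigma^2)\epsilon^2$.*

Part 3 with $h=T$ proves the separation between vanilla sampling and POPS that [1] observed numerically under Model 2. With $h=1$, it shows that the term $\sigma^2/N$ in (1) does not survive when the gain is learned. This is why Algorithm 1 averages repeated calls. The proof is in Appendix B.

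The quadrotor of [1], linearized at hover, consists of integrator chains of lengths $4,4,2,2$. Its landing cost has no running state term and has a positive definite terminal weight. With our normalization it falls under case (b) with $n=4$. The table lists the first few optimal exponents.

| System | $n$ | $\alpha_1$ (vanilla) | $\alpha_2$ | $\alpha_3$ |
|---|---|---|---|---|
| Scalar example | 1 | 2 | 2/3 | 2/7 |
| Double integrator, $C=I$, $D=0$ | 2 | 4 | 12/7 | 36/37 |
| Linearized quadrotor | 4 | 8 | 56/15 | 392/169 |

## 7 Conclusion and Future Work

We have determined how many iterations progressive sampling needs on every time-invariant LQR problem. Under Model 1, a graded grid can have a large variance mismatch in its early windows, unlike the unit grid. Its cost is nevertheless of optimal order, because early deviations are cheap to correct.

Several questions remain open. Our lower bounds do not cover data-dependent grids or a single network shared across windows. In case (c) we have not found the optimal dependence on the budget $M$. Proposition 3 allows non-quadratic costs, but nonlinear dynamics are not treated.

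## Appendix A Detailed Proofs for Section 5

### A.1 The Cost of One Window

For $\xi\in L^2(I_i;\mathbb R^p)$, put

$$y_\xi(t)=\int_{t_i}^te^{A(t-s)}B\xi(s)\,ds,\qquad\mathcal R_i\xi=\xi-Ly_\xi .$$

Adding $\epsilon\xi$ to an optimal control started at $t_i$ adds $\epsilon y_\xi$ to its state. The resulting path has residual $\epsilon\mathcal R_i\xi$, whatever its starting state.

By (2), $J_i^0(v)=T^{-1}\int_{t_i}^T|v-Ly_v|^2$. Optimal feedback makes the integrand vanish after $t_{i+1}$. Hence

$$q_i(\xi)=\frac1T\int_{I_i}|\mathcal R_i\xi|^2\,dt, \tag{5}$$

and $q_i$ is a bounded nonnegative quadratic form on $L^2$.

We next show that

$$\mathbb E\,q_i(\zeta)\le\tfrac\pi2\,\sigma^2\gamma_i. \tag{6}$$

Let $G$ be a centered Gaussian element of $L^2(I_i;\mathbb R^p)$ with the covariance of $\zeta$. Then $\mathbb Eq_i(G)=\mathbb Eq_i(\zeta)$. Define, coordinatewise,

$$\xi_k(t)=(\mathbb EG_k(t)^2)^{1/2}\operatorname{sign}G_k(t).$$

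We have $\|\xi\|_\infty\le\sigma$. Gaussian conditioning gives $\mathbb E[\xi_k(t)G_l(s)]=\sqrt{2/\pi}\,\mathbb E[G_k(t)G_l(s)]$, so $\xi-\sqrt{2/\pi}\,G$ is uncorrelated with $G$. Therefore $\sigma^2\gamma_i\ge\mathbb Eq_i(\xi)\ge\frac2\pi\mathbb Eq_i(G)$, which is (6).

Below, $\epsilon\xi_{ij}$ denotes the control error of the averaged path $(\hat x_{ij},\hat u_{ij})$. Thus $\xi_{ij}$ is $\mu$ plus an average of $r_i$ copies of $\zeta$. These errors are independent of each other and of $z_1,\dots,z_N$.

### A.2 Theorem 1 under Model 1

The least-squares value of $b-b^*$ is the mean residual of the data. On $I_i$ it equals $\epsilon\mathcal R_i\bar\xi_i$, where $\bar\xi_i=N^{-1}\sum_j\xi_{ij}$.

**Distribution difference.** Let $o_j$ be the exact optimal state path from $(t_i,x_j(t_i))$. It is independent of the errors of iteration $i$. On $I_i$,

$$\hat x_{ij}=o_j+\epsilon y_{\xi_{ij}},\qquad x_j=o_j+\epsilon y_{\bar\xi_i}.$$

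The second formula holds because both sides solve the learned closed-loop equation with the same value at $t_i$. The means therefore agree, and the covariances differ by $\epsilon^2(1-1/N)r_i^{-1}\operatorname{Cov}y_\zeta(t)$. Minkowski's inequality gives the trace bound.

**Performance difference.** By (2) and (5), $\Delta(x)=\epsilon^2\sum_iq_i(\bar\xi_i)$. The copies of $\zeta$ are independent and centered, so

$$\mathbb E\Delta(x)=\epsilon^2\sum_i\Big(q_i(\mu)+\frac{\mathbb Eq_i(\zeta)}{Nr_i}\Big). \tag{7}$$

Now use $q_i(\mu)\le m^2\gamma_i$ and (6). ∎

### A.3 Theorem 1 under Model 2

Write

$$\tilde x=\binom1x,\qquad\tilde A=\operatorname{diag}(0,A),\qquad\tilde B=\binom0B,\qquad\Theta=(b\ \ a),\qquad\Theta^*=(b^*\ \ L).$$

On window $i$, let $X(t)$ have columns $\binom1{\hat x_{ij}(t)}$ and let $U(t)$ have columns $\hat u_{ij}(t)$. Then

$$\dot X=\tilde AX+\tilde BU,\qquad\Theta=UX^\top(XX^\top)^{-1}.$$

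By the rank condition, $(XX^\top)^{-1}$ is continuous on the closed window. Hence $\Theta\in L^2$, and the learned flow is a well-defined invertible affine map.

**Distribution difference.** Put $S=XX^\top/N$. The normal equations read $UX^\top/N=\Theta S$, so

$$\dot S=(\tilde A+\tilde B\Theta)S+S(\tilde A+\tilde B\Theta)^\top .$$

The rollout moment matrix $N^{-1}\sum_j\tilde x_j\tilde x_j^\top$ solves the same linear equation and agrees with $S$ at $t_i$. The two matrices thus agree throughout the closed window. Their entries are the empirical first and second moments.

**Performance difference.** We have $(\Theta-\Theta^*)X=(U-\Theta^*X)\Pi$, where $\Pi=X^\top(XX^\top)^{-1}X$ is an orthogonal projection. Using (2), the moment identity and (5),

$$\begin{aligned}\frac1N\sum_j\Delta(z_j)&=\frac1{NT}\sum_i\int_{I_i}\|(\Theta-\Theta^*)X\|_F^2\\&\le\frac1{NT}\sum_i\int_{I_i}\|U-\Theta^*X\|_F^2=\frac{\epsilon^2}N\sum_{i,j}q_i(\xi_{ij}).\end{aligned} \tag{8}$$

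Since the learned flow is affine, (2) gives $\Delta(x)=\tilde x^\top H\tilde x$ for a random matrix $H\succeq0$. The left side of (8) is $\operatorname{tr}(HS(0))$. Consequently,

$$\Delta(x)\le\big(\tilde x^\top S(0)^{-1}\tilde x\big)\operatorname{tr}(HS(0))\le\big(\tilde x^\top S(0)^{-1}\tilde x\big)\cdot\frac{\epsilon^2}N\sum_{i,j}q_i(\xi_{ij}).$$

In the last expression, the first factor depends only on the initial states and the second only on the solver errors. They are therefore independent.

The first factor equals $1+N(x-\bar z)^\top W^{-1}(x-\bar z)$, where $\bar z$ is the sample mean and $W=\sum_j(z_j-\bar z)(z_j-\bar z)^\top$. The Wishart matrix $W$ is independent of $\bar z$ and satisfies $\mathbb EW^{-1}=I/(N-d-2)$. So this factor has mean $\kappa(x)$, and

$$\mathbb E\Delta(x)\le\kappa(x)\,\epsilon^2\sum_i\Big(q_i(\mu)+\frac{\mathbb Eq_i(\zeta)}{r_i}\Big). \tag{9}$$

Apply (6) to finish. ∎

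**The rank condition.** Suppose $\zeta$ is constant in time and has a density, and $N\ge d+p+1$. Then $X(t)=E_1(t)X(t_i)+E_2(t)Y$, where $E_1(t)$ is invertible and $Y\in\mathbb R^{p\times N}$ collects the averaged fluctuations. The matrix $Y$ has a density and is independent of $X(t_i)$.

If $X(t_i)$ has rank $d+1$, the rows of $X(t_i)$ and $Y$ are almost surely jointly linearly independent. Then $X(t)$ has rank $d+1$ for all $t$ in the window. The learned flow is invertible, so the next starting states again span affinely. Induction from the Gaussian initial states proves the condition.

For arbitrary errors, one can append the columns of $\delta e^{\tilde A(t-t_i)}$ to $X$, and zero columns to $U$. Then $X$ has full rank and still satisfies $\dot X=\tilde AX+\tilde BU$. The rollout moment matrix is now $\preceq S$ at $t_i$, and hence throughout the window. The bound (8) therefore holds with an additional deterministic term proportional to $\delta^2$.

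### A.4 The Lower Bound in Theorem 1

Choose any functions $\xi_i$ on $I_i$ with $\|\xi_i\|_\infty\le1$. Let $\vartheta_i\sim\mathcal N(0,\omega)$, uniform signs $\eta_i$, and standard normals $G_{ij}$ be mutually independent. Put $\theta_i=\vartheta_i+m\eta_i$. Number the calls $j\le M$ in order of starting time, and on $I_i$ set

$$b^*=\epsilon\theta_i\mathcal R_i\xi_i,\qquad\mu=-m\eta_i\xi_i,\qquad\zeta_j=\sigma G_{ij}\xi_i .$$

This $b^*$ comes from the reference defined by $\bar u=L\bar x+b^*$ and $\bar x(0)=0$. Each value of $(\vartheta,\eta)$ therefore specifies an admissible instance.

Consider a call $j$ started at or before $t_i$. By linearity of the optimal closed-loop equation and the definition of $\mathcal R_i$, its exact optimal control on $I_i$ is $v_j+\epsilon\theta_i\xi_i$. Here $v_j$ depends only on the starting time and state and on $\theta_0,\dots,\theta_{i-1}$. The returned control on $I_i$ is thus

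$$v_j+\epsilon(\vartheta_i+\sigma G_{ij})\xi_i ,$$

in which $\eta_i$ has cancelled.

Let $\mathcal F_i$ be generated by the seed, all variables $\vartheta_k,\eta_k,G_{kj}$ with $k<i$, and the $M$ numbers $\vartheta_i+\sigma G_{ij}$. By causality and induction on $i$, all labels before $t_{i+1}$ are $\mathcal F_i$-measurable. So is the learned trajectory $(x(t),u(t))$ for $t<t_{i+1}$. Also,

$$\operatorname{Var}(\theta_i\mid\mathcal F_i)=m^2+\frac{\omega\sigma^2}{\sigma^2+M\omega}=:c_\omega .$$

For $t\in I_i$ it follows that

$$\mathbb E|u(t)-L(t)x(t)-b^*(t)|^2\ge\epsilon^2c_\omega|\mathcal R_i\xi_i(t)|^2 .$$

By (2) and (5), the excess cost averaged over these instances is at least $\epsilon^2c_\omega\sum_iq_i(\xi_i)$. The supremum over instances is at least this average. Let $\omega\to\infty$ and take the supremum over each $\xi_i$. ∎

### A.5 Proof of Theorem 2

**The uniform grid.** Its windows have length in $[1/2,1]$. A unit error on one window produces a bounded state in the reachable subspace of $(A,B)$. Unless the window is the last one, this state can be steered to zero in time $1/2$ with bounded energy and bounded state. Hence $\gamma_i\lesssim1/T$. The last window has $\gamma_i\lesssim1$. Summing gives $\Gamma\lesssim1$.

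**A formula for $\gamma_i$.** Suppose $g_D\to0$. Then $g_D$ is integrable, and Young's inequality gives $\int|Dy_v|^2\le\|g_D\|_{L^1}^2\int|v|^2$. Setting $D=0$ therefore changes $J_i^0$, and hence $\gamma_i$, by at most a constant factor.

Take $D=0$ and write the window as $[T-s,T-s')$. Put

$$w=\int_{s'}^sg(\tau)\xi(T-\tau)\,d\tau,\qquad Q=I+T\int_0^{s'}gg^\top .$$

Minimizing over the control after the window is a ridge regression problem. Its value gives

$$q_i(\xi)=\frac1T\int_{I_i}|\xi|^2+w^\top Q^{-1}w,\qquad w^\top Q^{-1}w=\sup_{\phi\ne0}\frac{(\phi^\top w)^2}{\phi^\top Q\phi}.$$

For fixed $\phi$, both terms are maximized by taking $\xi(T-\tau)$ to be a unit vector along $g(\tau)^\top\phi$. Thus, whenever $g_D\to0$,

$$\gamma_i\asymp\frac{s-s'}T+\sup_{\phi\ne0}\frac{\big(\int_{s'}^s|g^\top\phi|\big)^2}{|\phi|^2+T\int_0^{s'}|g^\top\phi|^2}, \tag{10}$$

with equality if $D=0$.

**Case (a).** The function $g$ is integrable, so (10) gives $\Gamma_1(T)\lesssim1$. Together with $\Gamma\ge1$, this proves (a).

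**Exponential polynomials.** The *type* of a nonzero finite sum $f(\tau)=\sum c_{\lambda k}\tau^ke^{\lambda\tau}$ is the lexicographically largest pair $(\operatorname{Re}\lambda,k)$ with $c_{\lambda k}\ne0$. The coefficients may be vectors or matrices. In case (b), $g$ has type $(0,n-1)$.

**Lemma 5.**

*(i) If $f$ has type $(\nu,k)$, there are $c_1,c_2>0$ such that $|f(s)|\le c_1(1+s)^ke^{\nu s}$ for all $s\ge0$, and $\int_{s-1}^s|f|\ge c_2s^ke^{\nu s}$ for all large $s$.*

*(ii) In case (b), for all $\phi$ and all $\tau\ge s'\ge1$,*
$$|g(\tau)^\top\phi|^2\lesssim\frac{\tau^{2n-2}}{(s')^{2n-1}}\int_0^{s'}|g^\top\phi|^2 .$$

*Proof.* (i) The upper bound is immediate. As $\tau\to\infty$, we have $f(\tau)=\tau^ke^{\nu\tau}(f_0(\tau)+o(1))$, where $f_0$ is a nonzero trigonometric polynomial. Translation multiplies the coefficients of $f_0$ by numbers of modulus one. Equivalence of norms in finite dimension therefore gives $\inf_s\int_{s-1}^s|f_0|>0$, and the lower bound follows.

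(ii) Each coordinate of $g^\top\phi$ is a combination of a fixed finite family of functions of two kinds:

$$\tau^ke^{\lambda\tau}\quad(\operatorname{Re}\lambda<0),\qquad\qquad(s')^{-k-1/2}\tau^ke^{\mathrm i\omega\tau}\quad(\omega\in\mathbb R,\ k<n).$$

Their Gram matrix in $L^2(0,s')$ is positive definite and continuous in $s'\ge1$. As $s'\to\infty$, the entries between the two kinds are $O((s')^{-1/2})$. The entries between distinct frequencies $\omega$ tend to zero by the Riemann–Lebesgue lemma.

The limit is thus block diagonal. Its blocks are the Gram matrix of the first kind in $L^2(0,\infty)$ and Hilbert matrices $(1/(k+l+1))_{k,l}$, all of which are positive definite. The smallest eigenvalue is therefore bounded below uniformly in $s'\ge1$. So every coefficient is $\lesssim\|g^\top\phi\|_{L^2(0,s')}$.

For $\tau\ge s'$, each member of the family has modulus $\lesssim(s')^{-1/2}(\tau/s')^{n-1}$. This proves (ii). ∎

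**Case (b), upper bound.** Formula (10) and Lemma 5 give

$$\gamma_i\lesssim\frac{s^{2n}}{T(s')^{2n-1}}\quad\text{if }s'\ge1,\qquad\qquad\gamma_i\lesssim s^{2n}\quad\text{if }s'=0,\ s\ge1. \tag{11}$$

We first check that (3) covers $[0,T]$. Put $\ell_i=\log(\Lambda T/s_i)$. Then

$$\ell_{K-1}=\log T+\rho\log\Lambda,\qquad\ell_i\le\rho\,\ell_{i+1}+(1-\rho)\,i\log4 .$$

Moreover,

$$(1-\rho)\sum_{i<K}i\rho^i\le\sum_{i=1}^{K}\rho^i=(2n-1)(1-\rho^K).$$

Iterating the recursion gives

$$\ell_0\le\rho^{K-1}\log T+\rho^K\log\Lambda+(2n-1)(1-\rho^K)\log4=\log\Lambda .$$

Hence $s_0\ge T$ and $t_0=0$.

A nonempty window with $i\le K-2$ has $1\le s_{i+1}<T$ and $s_i^{2n}=4^{-i}\Lambda Ts_{i+1}^{2n-1}$. So (11) gives $\gamma_i\lesssim4^{-i}\Lambda$. It also gives $\gamma_{K-1}\lesssim\Lambda$. Consequently,

$$\Gamma\lesssim T^{\alpha_K},\qquad\sum_i\frac{\gamma_i}{r_i}\lesssim\frac{T^{\alpha_K}}R .$$

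Since $R\ge K$, the number of calls is at most $N(3R+K)\le M$. Also $R\ge M/(8N)$. Theorem 1(2) now gives (4). For Model 2, the stated value of $N$ gives $\kappa(x)\le2+2|x|^2$.

**Case (b), lower bound.** Take any grid with $K$ windows. Now write $s_i=T-t_i$ and $\bar s=\max(1,s)$. Choose a coordinate vector $\phi$ for which $f=g^\top\phi$ has type $(0,n-1)$. Lemma 5(i) gives, for all $s\ge0$,

$$1+\int_0^s|f|\asymp\bar s^{\,n},\qquad\int_0^s|f|^2\lesssim\bar s^{\,2n-1}.$$

Splitting the first integral at $s_{i+1}$ and applying (10) yields

$$\bar s_i^{\,2n}\lesssim\bar s_{i+1}^{\,2n}+\gamma_i\Big(1+T\int_0^{s_{i+1}}|f|^2\Big).$$

Recall that $\Gamma\ge1$, $\bar s_{i+1}\le T$ and $s_K=0$. For a suitable constant multiple $\Lambda'$ of $\Gamma$, we obtain

$$\bar s_{K-1}^{\,2n}\le\Lambda',\qquad\bar s_i^{\,2n}\le\Lambda'T\,\bar s_{i+1}^{\,2n-1}\quad(i\le K-2).$$

With $\ell_i'=\log(\Lambda'T/\bar s_i)$, these inequalities say that $\ell'_{K-1}\ge\log T+\rho\log\Lambda'$ and $\ell_i'\ge\rho\,\ell_{i+1}'$. Since $\bar s_0=T$,

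$$\log\Lambda'=\ell'_0\ge\rho^{K-1}\log T+\rho^K\log\Lambda'.$$

Thus $\Lambda'\ge T^{\alpha_K}$. The sequence $\alpha_K$ is decreasing, so grids with fewer windows obey the same bound.

**Case (c).** We show that a window of length $h$ has $\gamma_i\gtrsim h^3/T$. Convexity then gives

$$\Gamma\gtrsim T^{-1}\sum_i|I_i|^3\ge(T/K)^2 .$$

Since $\gamma_i\ge h/T$, it suffices to treat $h$ larger than a constant.

Suppose first that $g_D\not\to0$. Some entry $(k,l)$ of its Laplace transform has a pole $\lambda_0$ with $\operatorname{Re}\lambda_0\ge0$. Put $\omega=\operatorname{Im}\lambda_0$, and apply the complex input $\xi(t_i+\tau)=e^{\mathrm i\omega\tau}e_l$.

Let $f(\tau)$ be the $k$-th coordinate of $Dy_\xi(t_i+\tau)$. Its Laplace transform is that entry divided by $\lambda-\mathrm i\omega$. It has either a pole in the open right half-plane or a multiple pole at $\mathrm i\omega$, so $f$ has type at least $(0,1)$. Lemma 5(i) and the Cauchy–Schwarz inequality on unit intervals give $\int_0^h|f|^2\gtrsim h^3$. The real or the imaginary part of $\xi$ produces at least half of this integral. Hence $\gamma_i\gtrsim h^3/T$.

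Otherwise $g_D\to0$, and for some coordinate vector $\phi$ the function $g^\top\phi$ has type $(\nu,k)$ with $\nu>0$. For large $h=s-s'$, formula (10) and Lemma 5(i) give

$$\gamma_i\gtrsim\frac{s^{2k}e^{2\nu s}}{T(1+s')^{2k}e^{2\nu s'}}\ge\frac{e^{2\nu h}}T\gtrsim\frac{h^3}T.\qquad∎$$

### A.6 Proof of Proposition 3

Differentiating $V$ along a trajectory and using the Hamilton–Jacobi–Bellman equation shows that (2) still holds. The Lipschitz assumption makes the optimal and learned flows well defined.

Let $u^o$ be the optimal open-loop control from a given state at $t_i$. The functional

$$v\mapsto J(u^o+v)-J_i^0(v)$$

is concave, by the assumptions on $\Psi$ and $\Phi$ and the linearity of the dynamics. Its directional derivatives vanish at $v=0$, because both terms are minimized there. Hence $J(u^o+v)-J(u^o)\le J_i^0(v)$.

Take $v$ to be the extension of $\epsilon\xi_{ij}|_{I_i}$ that minimizes $J_i^0$. By (2), the residual $e_{ij}$ of the training path satisfies

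$$\frac1T\int_{I_i}|e_{ij}|^2\le\epsilon^2q_i(\xi_{ij}).$$

On $I_i$ the fitted offset is $b=N^{-1}\sum_je_{ij}$. Jensen's inequality gives

$$\Delta(x)=\frac1T\int_0^T|b|^2\le\frac{\epsilon^2}N\sum_{i,j}q_i(\xi_{ij}).$$

Take expectations and use (6). ∎

## Appendix B Detailed Proof of Theorem 4

Let $F(t)=T(T-t)+1$ and $h_i=t_{i+1}-t_i$. In the scalar example, $L=-T/F$ and $g\equiv1$. The derivation of (10) gives

$$\gamma_i=q_i(1)=\frac{h_i}T+\frac{h_i^2}{F(t_{i+1})}.$$

The solver errors are constant in time, so (7) becomes

$$\mathbb E\Delta(x)=\epsilon^2\sum_i\gamma_i\Big(m^2+\frac{\sigma^2}{Nr_i}\Big). \tag{12}$$

**Upper bound.** Put $\beta_i=2^{-i-(2^i-1)/8}$. For $i\le K-2$ we have $F(t_{i+1})\ge T^2\beta_{i+1}$, so

$$\gamma_i\le(\beta_i-\beta_{i+1})+\frac{(\beta_i-\beta_{i+1})^2}{\beta_{i+1}}=\frac{\beta_i^2}{\beta_{i+1}}-\beta_i=2^{9/8-i}-\beta_i .$$

For $i=K-1$ we have $2^i/8\ge\log_2T$, and hence $T\beta_i\le2^{1/8-i}\le1$. Since $T\ge2$,

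$$\gamma_i+\beta_i=2\beta_i+(T\beta_i)^2\le2T\beta_i\le2^{9/8-i}.$$

Thus $\gamma_i\le2^{9/8-i}-\beta_i$ for every $i<K$.

Now $K\ge4$, and $\beta_0=1$, $\beta_1>0.458$, $\beta_2>0.192$, $\beta_3>0.068$. Therefore

$$\sum_i\gamma_i\le2^{17/8}-\sum_{i\le3}\beta_i<2.7,\qquad\sum_i2^{i/2}\gamma_i\le2^{9/8}(2+\sqrt2)-\sum_{i\le3}2^{i/2}\beta_i<5.25 .$$

The first inequality and (12) settle the case $r_i\equiv1$. For the second choice of $r_i$, we have $\sum_ir_i\le(T-K)+K=T$ and

$$\sum_i\frac{\gamma_i}{r_i}\le\frac{5.25\,(2+\sqrt2)}{T-K}<\frac{18}{T-K}.$$

Substituting in (12) proves part 1.

**Lower bound.** Use the distinct starting times as the grid. A path started at time $\tau$ has residual $\epsilon ZF(\tau)/F(t)$, whatever its starting state. For $t\in I_i$, every available path has $\tau\le t_i$. Hence $b(t)=\epsilon\sum_jc_jZ_j$ with deterministic coefficients satisfying

$$\sum_jc_j\ge F(t_i)/F(t)=(\mathcal R_i1)(t).$$

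By the Cauchy–Schwarz inequality,

$$\mathbb Eb(t)^2=\epsilon^2\Big[m^2\Big(\sum_jc_j\Big)^2+\sigma^2\sum_jc_j^2\Big]\ge\epsilon^2\Big(m^2+\frac{\sigma^2}M\Big)(\mathcal R_i1)(t)^2 .$$

Integrating gives $\mathbb E\Delta(x)\ge\epsilon^2(m^2+\sigma^2/M)\Gamma$. Theorem 2(b) with $n=1$ proves part 2.

**Learned gain.** The rank condition holds by Appendix A.3. Write the learned flow at time $T$ as $x\mapsto\psi x+c$. Let $z=(z_j)_j$, and let $\Pi_0$ be the centering projection of $\mathbb R^N$. The moment identity at time $T$ gives

$$\psi^2|\Pi_0z|^2=\big|\Pi_0(\hat x_{K-1,j}(T))_j\big|^2 .$$

The states $x_j(t_{K-1})$ are a common affine function of the $z_j$. The vector $(\hat x_{K-1,j}(T))_j$ therefore lies in $\operatorname{span}(\mathbf 1,z)+\epsilon h(Z_j)_j$, where the $Z_j$ are the errors of the last iteration.

Projecting onto $\operatorname{span}(\mathbf 1,z)^\perp$ shows that the right side has conditional mean at least $\epsilon^2h^2\sigma^2(N-2)$ given $z$. Since $\mathbb E|\Pi_0z|^{-2}=1/(N-3)$, we obtain $\mathbb E\psi^2\ge\epsilon^2\sigma^2h^2$. The expected learned cost is at least $\mathbb E(\psi x+c)^2\ge\mathbb E\psi^2$, while the expected optimal cost is $1/(T^2+1)$. This proves the lower bound in part 3.

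On the unit grid, $\Gamma=1+\sum_{k=0}^{T-1}(Tk+1)^{-1}\le3$. Also $\mathbb E\kappa(x)=1+(N+1)/(N-3)\le6$. Inequality (9), with $\mathbb Eq_i(\zeta)=\sigma^2\gamma_i$, gives the upper bound. ∎
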